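# Agnostic Boosting with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a boosting algorithm that competes with the best ensemble of abstention stumps, measured by the abstention loss itself and with no assumption on the labels. The features may be independent with arbitrary distributions, or more generally have density at most $M$ with respect to a product distribution. Fix the number of classes, an abstention cost $c<\frac12$ and a small constant $p>0$. The algorithm runs in time quasi-polynomial in the dimension $d$, in $M$, in the inverse margin $1/\rho$ and in $1/\epsilon$. Its loss at cost $c$ exceeds the best $\rho$-margin loss at cost $c+p$ by at most $\epsilon$. In particular, it matches the best ensemble that never abstains, with no multiplicative factor. Without abstention, this last guarantee has statistical query complexity $d^{\Omega(1/\epsilon^2)}$. As a consequence, halfspaces on the Boolean cube can be learned to optimal error under Massart noise in quasi-polynomial time.

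## 1 Introduction

A classifier that may abstain at a fixed cost is most useful when labels are noisy and the model is imperfect. These are also the conditions under which it is computationally hardest to find the best classifier in a family.

Cortes, DeSalvo and Mohri [1] proposed to learn a predictor and a rejector together, as ensembles of *abstention stumps*. Their algorithm minimizes a convex surrogate that is calibrated over all measurable functions, and their margin bound controls the abstention loss by that surrogate. These results do not compare the output with the ensemble of smallest abstention loss. That comparison matters, because the case for a separate rejector rests on the family being limited. Convex potentials cannot be expected to supply it, since they are defeated even by random label noise [2].

The standard route to such a comparison is polynomial regression [3], which extends to arbitrary product distributions [4]. Its running time is $d^{\mathrm{poly}(1/\epsilon)}$, and for classifiers that must always predict this is unavoidable in the statistical query model [5]. Abstention is known to reduce the *sample* complexity of competing with the best classifier [6]. Appendix A discusses other related work.

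We show that abstention also reduces the *running time*, for the full ensemble family of [1] and its multi-class version. The exponent falls from a polynomial in $1/\epsilon$ to a polynomial in $\log(1/\epsilon)$. Individual features may be discrete, continuous, sparse or heavy-tailed, so the proof cannot use the rotation invariance or anti-concentration on which localization methods usually rely. It has two parts:

- A booster that may abstain tolerates base rules whose error is a constant fraction of the disagreement between the current rule and the best one.
- Such relative accuracy can be reached under any bounded reweighting of a product distribution. If the data crowd an unknown decision boundary, then averages over a random Boolean subcube reveal a step toward that boundary.

Section 2 defines the model. Section 3 states the guarantee and develops the relative approximation. Section 4 gives the boosting algorithm, and Section 5 derives consequences and compares them with known lower bounds.

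## 2 Preliminaries

### 2.1 Abstention model

Examples $(x,y)$ are drawn i.i.d. from a distribution $\mathcal D$ on $\mathbb R^d\times[n]$, with $n\ge2$. The actions are $\mathcal A=[n]\cup\{\bot\}$. Their losses are $\ell_c(a,y)=1_{a\ne y}$ for $a\in[n]$ and $\ell_c(\bot,y)=c$. A *rule* $G$ maps $x$ to a probability vector $(G_a(x))_{a\in\mathcal A}$. We extend $\ell_c$ linearly and write $R_c(G)=\mathbb E_{\mathcal D}[\ell_c(G(x),y)]$.

Our only assumption concerns the marginal $\mathcal D_X$.

**Assumption.** There is a product distribution $\mu$ on $\mathbb R^d$, from which the learner can sample, such that $\mathcal D_X\le M\mu$ for a known $M\ge1$.

Independent features satisfy it with $M=1$. More generally, $\mu$ may be the product of the feature marginals, which is sampled by taking each coordinate from a different example.

### 2.2 Ensembles of abstention stumps

A *stump* is a $[-1,1]$-valued step function of one coordinate with at most two thresholds. Let $\mathcal F$ be the set of pairs $(h,r)$, with $h=(h_1,\dots,h_n)$, whose $n+1$ components are convex combinations of any number of stumps. The pair abstains if $r(x)\le0$ and otherwise predicts $\operatorname{argmax}_a h_a(x)$. The ensembles of [1] are obtained with $n=2$ and $h_2=-h_1$.

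The margin loss $R^\rho_c(h,r)$ is the expectation of the largest loss $\ell_c$ obtainable by moving each of the $n+1$ scores at $x$ by at most $\rho$.

## 3 Theoretical analysis

### 3.1 Learning guarantee

**Theorem 1.** *Let $c\ge0$ and $p>0$ satisfy $c+p\le\frac12$, and let $\rho,\epsilon\in(0,1)$. Under the Assumption, the algorithm of Section 4 returns, with probability at least $0.9$, a deterministic rule $G$ such that*
$$R_c(G)\le\inf_{(h,r)\in\mathcal F}R^\rho_{c+p}(h,r)+\epsilon .$$
*Its sample size and number of arithmetic operations are at most*
$$\exp\Big(O\Big(\frac{n^2}{p}\log\frac{ndM}{p\rho\epsilon}\Big)^{9}\Big).$$

The surcharge $p$ is paid only where the comparator abstains. Taking $r\equiv1$ and $p=\frac12-c$ shows that $R_c(G)$ is within $\epsilon$ of the best margin error of an ordinary ensemble. For general pairs and $c>0$, the bound is at most $(1+p/c)\inf R_c^\rho+\epsilon$.

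### 3.2 Discretization and notation

A function on $[q]^d$ is *additive* if it has the form $w(x)=\sum_jw_j(x_j)$. The *tests* of a pair $(h,r)$ are the functions $-r$ and $h_b-h_a$ for $a\neq b$.

**Lemma 2.** *In polynomial time and with probability $0.99$, one can construct a coordinatewise map $\mathbb R^d\to[q]^d$ and an explicit product distribution $\mu'$ on $[q]^d$ with the following properties.*

1. *$q=\mathrm{poly}(n,d,M,1/\rho,1/\epsilon)$, every $\mu'_j(b)$ is at least $1/(2dq)$, and the image of $\mathcal D_X$ is at most $3M\mu'$.*
2. *For every $(h,r)\in\mathcal F$ and $\delta>0$, some pair $g$ with additive scores has $R_{c+p}(g)\le R^\rho_{c+p}(h,r)+\epsilon/8$. Each test $w$ of $g$ is nowhere zero and satisfies $\|w\|_\infty\le3$ and $\mathbb P_{\mathcal D}(|w|\le\delta)\le2n^2\delta/\rho$.*

The proof is in Appendix B. From now on we work on $[q]^d$ and rename $\mu'$ and $3M$ as $\mu$ and $M$. Expectations over $x$ without a subscript are under $\mu$. We fix orthonormal bases of the spaces $L^2(\mu_j)$, each containing the constant $1$, and use their product basis. The *degree* of a basis function is its number of nonconstant factors. At most $(dq)^D$ basis functions have degree at most $D$.

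The parameters are
$$\theta=\frac p{4n^2},\quad \delta=\Big(\frac{p\rho\epsilon}{ndM}\Big)^K,\quad L=\log\frac1\delta,\quad \tau=\frac{\kappa_0\theta}L,\quad\sigma=\tau\theta,\quad\Lambda=\frac{80L}{\sigma\tau^2}.$$
Here $\kappa_0$ is a small absolute constant. The absolute constant $K$ is then chosen so large that every fixed polynomial in $K,n,d,q,M,1/p,1/\rho,1/\epsilon,L$ occurring below is at most $1/\delta$. The letters $\kappa$ and $C$ denote positive absolute constants that do not depend on $\kappa_0$ or $K$ and may change between occurrences.

An additive function may take very large values on rare letters, which we set aside as follows. An *exceptional family* is a sequence $B=(B_j)$ of subsets of $[q]$, each with $\mu_j(B_j)\le\frac12$ or $B_j=[q]$. Its mass is $|B|=\sum_j\mu_j(B_j)$. If $B_j\ne[q]$, let $\tilde\mu_j$ be $\mu_j$ conditioned on the complement of $B_j$. For additive functions, put
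$$\langle u,v\rangle_B=\sum_{j:B_j\neq[q]}\operatorname{Cov}_{\tilde\mu_j}(u_j,v_j),\qquad\|u\|_B^2=\langle u,u\rangle_B .$$
Exceptional families appear only in the analysis. Finally, $S(t)=1/(1+e^{-t})$ is the logistic function.

### 3.3 Relative approximation of an unknown boundary

Let $z,z'\in[q]^d$ and $O\subseteq[d]$. Let $Q$ be the product distribution under which $x_j=z_j$ for $j\notin O$, while $x_j$ is $z_j$ or $z'_j$ with equal probability for $j\in O$. For a function $f$, define
$$F=\mathbb E_Q[f(x)],\qquad\varphi_j(b)=\mathbb E_Q[f(x\text{ with }x_j\text{ replaced by }b)].$$
The *subcube direction* of $f$ is the additive function $v$ with $v_j=0$ for $j\notin O$ and
$$v_j(b)=\operatorname{clip}_{[0,2]}\big(\varphi_j(b)/F\big)-1\qquad(j\in O).$$
We set $v=0$ if $F\le0$. The next lemma shows that this direction shortens any regular additive function $t$ whose zero set is crowded by $f$.

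**Lemma 3.** *Let $B$ be an exceptional family. Let $t$ be additive, with $\frac1{4\sigma}\le\|t\|_B^2\le\frac1\sigma$ and $|t_j(b)-t_j(b')|\le\tau$ for all $j$ and all $b,b'\notin B_j$. Let $f$ take values in $[\delta^{10},2]$, and suppose that*
$$m:=\mathbb E[fS(t)]\ge\delta^{10},\qquad\mathbb E[fS'(t)]\ge\theta m/8 .$$
*Draw $z,z'\sim\mu$ independently, and let $I$ contain each coordinate independently with probability $\sigma$. Put $O=\{j\in I:z_j,z'_j\notin B_j\}$. Then, with probability at least $\delta^{11}$, the subcube direction of $f$ satisfies*
$$\|t+\tau v\|_B^2\le\|t\|_B^2-\kappa\sigma.$$

The proof is in Appendix C. The reason for using a subcube is that it meets $B$ in few coordinates. Those coordinates can be guessed, although $B$ itself cannot.

Call $f$ *accessible* if $f=\gamma\,\mathcal D_X/(M\mu)$ for a computable $\gamma\colon[q]^d\to[0,1]$. Such an $f$ takes values in $[0,1]$. Its coefficient on a basis function $\chi$ is $\mathbb E_{\mathcal D}[\gamma\chi]/M$, the mean of an observable variable with second moment at most $1$. Figure 1 turns Lemma 3 into a randomized procedure.

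> **Localize**$(f)$
> 1. Set $\hat w\leftarrow0$. Draw $N$ uniformly from $\{0,\dots,\lceil KL/\sigma^2\rceil\}$.
> 2. Repeat $N$ times:
>    - Draw uniformly a level $\alpha\in\delta^6\mathbb Z\cap[-1/\delta,1/\delta]$, a power of two $\lambda\in[\delta^3,1]$, and a set $J\subseteq[d]$ of size at most $5\Lambda$.
>    - Let $P$ be $\delta^{10}$ plus an estimate of the part of $f1_{\hat w=\alpha}$ of degree at most $D=\lceil K\Lambda L/\sigma\rceil$, computed from $\lceil4(dq)^D\delta^{-6\Lambda}\rceil$ fresh examples.
>    - Draw $z,z',I$ as in Lemma 3. Let $\hat v$ be the subcube direction of $P$ with $O=I\setminus J$.
>    - Set $\hat w\leftarrow\hat w-\lambda\tau\hat v$, rounding each entry $\hat w_j(b)$ to $\delta^6\mathbb Z$.
> 3. Return $\hat w$.

*Figure 1: The localization procedure. Every iterate takes values in the grid of levels $\alpha$, which has at most $\delta^{-8}$ points.*

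**Theorem 4.** *Let $f$ be accessible, and let $w$ be additive with $\|w\|_\infty\le3$. With probability at least $\exp(-O(L/\theta)^8)$, the output $\hat w$ of Localize$(f)$ admits $\lambda\in[\delta^3,1]$ and an exceptional family $B$ such that*
$$|B|\le\Lambda,\qquad\|(w-\hat w)/\lambda\|_B^2\le1/\sigma,\tag{1}$$
$$\mathbb E\big[f\,|S(w/\lambda)-1_{w>0}|\big]\le\theta\,\mathbb E[f1_{w>0}]+\mathbb E[f1_{|w|\le\delta}]+3\delta.\tag{2}$$

The proof is in Appendix D. The main error term in (2) is proportional to the mass of $\{w>0\}$, which may be very small. Condition (1) ensures that $S(w/\lambda)$ is close to a low-degree function on each level set of $\hat w$, by the following lemma, proved in Appendix E.

**Lemma 5.** *Let $k=n^2$. Let $t^1,\dots,t^k$ be additive functions with $\|t^i\|_\infty\le\delta^{-5}$ and $\|t^i\|^2_{B^i}\le1/\sigma$, where $|B^i|\le\Lambda$. Let $\Phi$ be the multilinear extension of a map $\{0,1\}^k\to[0,1]$. Then $\Phi(S(t^1),\dots,S(t^k))$ is within $\delta^{8k+2}$ in $L^2(\mu)$ of its part of degree at most $D'=O(L^4/\theta^6)$.*

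## 4 Boosting algorithm

### 4.1 Boosting step

The algorithm works with the intermediate cost $c'=c+p/2$. At each round it selects a base rule $\hat\pi^a$ for each action $a$, and replaces the current rule $G$ by
$$G^+(x)=\sum_{a\in\mathcal A}G_a(x)\,\hat\pi^a(x).\tag{3}$$
For a deterministic comparator $g$, define the ideal base rules $\pi^\bot=\frac12g+\frac12\bot$ and, for $a\in[n]$,
$$\pi^a(x)=\begin{cases}a&\text{if }g(x)=a,\\ \frac12a+\frac12\bot&\text{if }g(x)=\bot,\\ \bot&\text{otherwise.}\end{cases}$$
The sums denote mixtures of actions. Abstaining where two classifiers disagree is the device behind the fast rates of [6]. Let $m_a=\mathbb E_{\mathcal D}[G_a1_{g\ne a}]$ for $a\in[n]$, and let $m_\bot=\mathbb E_{\mathcal D}[G_\bot]$.

**Theorem 6.** *Suppose that, for every $a\in\mathcal A$,*
$$\mathbb E_{\mathcal D}[G_a\,\ell_{c'}(\hat\pi^a,y)]\le\mathbb E_{\mathcal D}[G_a\,\ell_{c'}(\pi^a,y)]+\tfrac p4m_a+\eta.\tag{4}$$
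*Then $R_{c'}(G)-R_{c'}(G^+)\ge\frac12\big(R_c(G)-R_{c+p}(g)\big)-(n+1)\eta$.*

*Proof.* For $a\in[n]$ we claim that, pointwise,
$$\ell_{c'}(a,y)-\ell_{c'}(\pi^a,y)\ge\tfrac12\big(\ell_{c'}(a,y)-\ell_{c+p}(g,y)\big)+\tfrac p41_{g\ne a}.$$
Equality holds if $g=a$ or $g=\bot$. If $g$ is another label, then at least one of $a$ and $g$ is wrong, and the claim follows from $c'\le\frac12-\frac p2$. For $a=\bot$, the same inequality holds without its last term.

Multiply by $G_a$, take expectations, sum over $a$ and use (4). This gives
$$R_{c'}(G)-R_{c'}(G^+)\ge\tfrac12\big(R_{c'}(G)-R_{c+p}(g)\big)-\tfrac p4m_\bot-(n+1)\eta .$$
It remains to substitute $R_{c'}(G)=R_c(G)+\frac p2m_\bot$. ∎

### 4.2 Objective function for the base rules

To find $\hat\pi^a$, run Localize independently $k=n^2$ times on $f=G_a\mathcal D_X/(M\mu)$, obtaining $\hat w^1,\dots,\hat w^k$. Form the features
$$x\mapsto1_{\hat w^1(x)=\alpha_1,\dots,\hat w^k(x)=\alpha_k}\,\chi(x),$$
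where the $\alpha_i$ range over the grid and $\chi$ ranges over the basis functions of degree at most $D'$. Let each component of $P=(P_b)_{b\in\mathcal A}$ be a linear combination of these features with coefficients in $[-1,1]$. Minimize the empirical version of
$$\mathbb E_{\mathcal D}\Big[G_a(x)\Big(\sum_b\ell_{c'}(b,y)|P_b(x)|+\Big|1-\sum_bP_b(x)\Big|\Big)\Big].\tag{5}$$
This is a linear program, in the spirit of [3]. The candidate base rule is proportional to $(|P_b(x)|)_b$, and is $\bot$ where $P(x)=0$. Repeat the whole procedure $\exp(O(L/\theta)^9)$ times. Keep the candidate with the smallest $G_a$-weighted loss $\ell_{c'}$ on a fresh sample.

**Lemma 7.** *Let $g$ be as in Lemma 2. With probability at least $1-\delta$, the selected rule satisfies (4) with $\eta=\epsilon/(16(n+1))$.*

The full algorithm starts from $G_0\equiv\bot$ and applies (3) for $T=\lceil16/\epsilon\rceil$ rounds. Each iterate is then made deterministic by inverse transform sampling, with one uniform seed shared by all $x$. The algorithm tries $O(1/\epsilon)$ seeds for each iterate and returns the rule with the smallest loss $\ell_c$ on a fresh sample. Lemma 7 and Theorem 1 are proved in Appendix F.

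## 5 Consequences

Since $1/\rho$ enters only through its logarithm, the margin can often be removed.

**Corollary 8.** *Let $n=2$, and let $\mu$ be uniform on $\{-1,1\}^d$ or standard Gaussian. In time $\exp(\mathrm{poly}(1/p,\log(dM/\epsilon)))$, one can find $G$ with $R_c(G)\le\inf R_{c+p}(h,r)+\epsilon$, where the infimum is over all affine $h$ and $r$.*

*Proof.* Put $\eta=\epsilon/(8M)$. It suffices to represent every halfspace by an ensemble with quasi-polynomially small margin, outside a set of $\mu$-measure $2\eta$. Theorem 1 with accuracy $\epsilon/2$ then applies.

On the cube, every halfspace is $\eta$-close to one with integer weights whose squares sum to at most $d(1/\eta)^{O(\log^2(1/\eta))}$ [7]. Take a half-integer threshold and normalize.

For the Gaussian, let $W=\sqrt{2\log(d/\eta)}$, so that the box $[-W,W]^d$ has measure at least $1-\eta$. Consider $u\cdot x-s$ with $\|u\|_2=1$. If $|s|>W\sqrt d$, its sign is constant on the box. Otherwise $(u\cdot x-s)/(2W\sqrt d)$ is, on the box, a uniform limit of convex combinations of stumps. Moreover, $|u\cdot x-s|>\eta$ outside a set of measure $\eta$. ∎

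**Corollary 9.** *Fix $n$ and $\beta<\frac12$, and suppose that $\mathbb P(y\ne g(x)\mid x)\le\beta$ for all $x$. Let $g$ be either a halfspace in the setting of Corollary 8, or a non-abstaining ensemble whose top score almost surely leads by more than $2\rho$. Then, under the Assumption, a classifier that agrees with $g$ with probability $1-\epsilon$ can be found in quasi-polynomial time.*

*Proof.* Take $p=\frac12(\frac12-\beta)$ and $c=\frac12-p$. At every $x$, each action other than $g(x)$ has conditional loss larger by at least $p$. Thus $p\,\mathbb P_{\mathcal D}(G\ne g)\le R_c(G)-R_c(g)$. Apply Theorem 1 or Corollary 8 with accuracy $p\epsilon$. ∎

To our knowledge, the best earlier bound for reaching optimal error under Massart noise on the uniform cube was $d^{\mathrm{poly}(1/\epsilon)}$, by agnostic regression.

Two lower bounds for Gaussian features explain the form of these results. In both, a statistical query algorithm needs either $2^{d^{\Omega(1)}}$ queries or the stated tolerance.

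First, learning halfspaces agnostically to error $\mathrm{OPT}+\epsilon$ requires tolerance $d^{-\Omega(1/\epsilon^2)}$ when $\epsilon\ge d^{-\kappa}$ [5]. So the learner needs the option to abstain. The same bound shows that the surcharge is needed. Take $c=\frac14$ and replace each label by $+1$ with probability $\frac12$. Predicting $-1$ is then worse than abstaining, and predicting $+1$ has conditional loss $c-\frac14\mathbb E[y\mid x]$, where $y$ is the original label. Corollary 8 with $p=0$ would therefore give error $\mathrm{OPT}+4\epsilon$ for the original labels.

Second, learning halfspaces to optimal error under Massart noise with a constant $\beta<\frac12$ can require tolerance $d^{-\Omega(\log(1/\epsilon))}$ [8]. By the proof of Corollary 9, polynomial time is out of reach in this model even with abstention.

## 6 Conclusion

When the features are close to independent, a booster that may abstain can compete with the best ensemble of abstention stumps in quasi-polynomial time, whatever the labels. The result concerns complexity: we have not optimized the exponent, and the returned rule is not itself a stump ensemble. It remains open whether the exponent can be made polylogarithmic in the number of classes, and whether the margin can be removed for every product distribution.

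## A Extended related work

Localization around a current hypothesis gives multiplicative guarantees for halfspaces under log-concave or spherical distributions [10, 11]. Recent work obtains a quasi-polynomial approximation scheme for functions of halfspaces under log-concave marginals, using weak partial learners [12]. For Gaussian marginals there are also results on multi-class linear classifiers [13], reliable learning [14], and sandwiching approximations for Massart noise [15]. On the uniform cube, polynomial time suffices for error $\mathrm{OPT}^{\Omega(1)}+\epsilon$ [16]. Theorem 1 differs in giving an additive guarantee for arbitrary labels, and in covering every product distribution and its bounded reweightings.

The closest algorithmic precedents are the Gaussian random walks of [8, 9]. They condition on a strip around the current guess and use low-degree moments to improve it. Localize follows that outline, with the subcube direction in place of their spectral step.

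Several other ingredients have known origins. Setting aside large values adapts the critical-index argument [17]. The first step of Lemma 3 is a discrete form of the Stein–Tweedie identity, and the second uses the entropy proof of the level-one inequality [18]. The update (3) is a form of boosting by branching programs [19].

## B Discretization

*Proof of Lemma 2.* Let $\eta=\epsilon\rho/(64(n+1)M)$, and draw $O(\eta^{-1}\log(d/\eta))$ points from $\mu$. In each coordinate, take as bins the sampled values and the open intervals they delimit. With probability $0.995$, every such interval has $\mu_j$-mass at most $\eta$. Pad the alphabets to a common size $q$.

With probability $0.995$, a further polynomial sample estimates all bin probabilities within $1/(dq)$. Add $1/(dq)$ to each estimate and divide by $1+1/d$ to obtain $\mu'_j$. Then $\mu'_j\ge1/(2dq)$ and $\mu_j\le(1+1/d)\mu'_j$ on the bins. This proves the first property.

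Replace each stump by its value at a representative of each bin. This changes it on at most two of the open intervals, so each score changes by at most $4M\eta$ in $L^1(\mathcal D_X)$. By Markov's inequality, all scores change by at most $\rho/2$ outside an event of probability $\epsilon/8$.

Now add to each score an independent constant, uniform on $[-\rho/2,\rho/2]$. The loss bound and the bound $\|w\|_\infty\le3$ hold for every choice of the constants. Almost surely no test vanishes on $[q]^d$. The expectation of $\sum_w\mathbb P_{\mathcal D}(|w|\le\delta)$, summed over the at most $n^2$ tests, is at most $2n^2\delta/\rho$. Hence a suitable choice exists. ∎

## C The subcube direction

*Proof of Lemma 3.* Draw $x\sim Q$, using independent uniform signs $s_j$ for $j\in O$, where $s_j=1$ selects $z_j$. Define
$$\Delta_j=\tfrac12\big(t_j(z_j)-t_j(z_j')\big)1_{j\in O},\qquad Y=t(x)-\mathbb E_Q[t]=\sum_{j\in O}s_j\Delta_j,\qquad\Psi=S(\mathbb E_Q[t]).$$
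Exchanging $z_j$ and $z'_j$ for $j\in O$ preserves the joint distribution. Hence $(x,Y)$ is distributed as $(z,\sum_j\Delta_j)$. In particular, $x\sim\mu$.

**Step 1: crowding produces a drift.** Given $z$, the $\Delta_j$ are independent and bounded by $\tau$. Each is nonzero with probability at most $\sigma$, so its conditional variance is at least $(1-\sigma)\mathbb E[\Delta_j^2\mid z]$.

The variables $\mathbb E[\Delta_j\mid z]$ are independent, centered and bounded by $\sigma\tau$. Their variances sum to at most $\sigma^2\|t\|_B^2\le\sigma$. Also,
$$\sum_j\mathbb E[\Delta_j^2]=\frac\sigma2\sum_{j:B_j\ne[q]}(1-\mu_j(B_j))^2\operatorname{Var}_{\tilde\mu_j}(t_j)\in\Big[\frac1{32},\frac12\Big].$$
By the Bernstein and Chernoff inequalities, each of the following fails with probability at most $\delta^{30}$:
$$\Big|\sum_j\mathbb E[\Delta_j\mid z]\Big|\le C\sqrt{\sigma L},\qquad\sum_j\mathbb E[\Delta_j^2\mid z]\in\Big[\frac1{64},1\Big],\qquad\sum_j\Delta_j^2\le1.\tag{6}$$
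Note that $\sqrt{\sigma L}=\sqrt{\kappa_0}\,\theta$. Thus, outside a set of $x$ of measure $2\delta^{30}$,
$$|\mathbb E[Y\mid x]|\le C\sqrt{\kappa_0}\,\theta,\qquad\mathbb E[Y^2\mid x]\ge\kappa,\qquad\mathbb E[e^{2|Y|}\mid x]\le C.$$
The last bound holds because $Y$ is conditionally a sum of independent bounded terms, with bounded mean and variance. By Cauchy–Schwarz, $\mathbb E[Y^2e^{-|Y|}\mid x]\ge\kappa$ for these $x$.

Both $\log S$ and $\log S'$ are $1$-Lipschitz. Since $\Psi=S(t(x)-Y)$, we have
$$Y\big(S(t(x))-\Psi\big)\ge S'(t(x))\,Y^2e^{-|Y|},\qquad\Psi\le S(t(x))\,e^{|Y|}.$$
Multiply by $f(x)$ and take expectations. The excluded $x$ contribute $O(\delta^{15})$, because $f\le2$, $\Psi\le1$ and $\mathbb E[Y^2]\le1$. For small $\kappa_0$, we obtain
$$-\mathbb E[\Psi f(x)Y]\ge\kappa\,\mathbb E[fS'(t)]-C\sqrt{\kappa_0}\,\theta m-C\delta^{15}\ge\kappa\theta m,\qquad\mathbb E[\Psi F]\le Cm.\tag{7}$$

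**Step 2: from two letters to all letters.** For $j\in O$, let
$$A_j=\mathbb E_Q[f(x)s_j]=\tfrac12\big(\varphi_j(z_j)-\varphi_j(z'_j)\big).$$
Then $\mathbb E_Q[fY]=\sum_{j\in O}A_j\Delta_j$. The distribution on signs with density $f/F$ has relative entropy at most $\log(2/F)$ with respect to the uniform one, and its $j$th mean is $A_j/F$. Superadditivity of relative entropy and Pinsker's inequality give
$$\sum_{j\in O}A_j^2\le2F^2\log(2/F)\le CLF^2.\tag{8}$$

Condition on $O$ and on the coordinates other than some $j\in O$. Then $z_j$ and $z'_j$ are independent with distribution $\tilde\mu_j$. Let $\Pi_j$ denote the average over this pair. The function $\varphi_j$ does not depend on the pair, so
$$\Pi_j(A_j\Delta_j)=\tfrac12\operatorname{Cov}_{\tilde\mu_j}(\varphi_j,t_j).$$
Changing the pair changes $\Psi$ by a factor of at most $e^\tau$. Hence $|\Psi-\Pi_j\Psi|\le2\tau\Psi$. Since $\Pi_j$ is self-adjoint,
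$$\Big|\mathbb E[\Psi fY]-\tfrac12\mathbb E\Big[\Psi\sum_{j\in O}\operatorname{Cov}_{\tilde\mu_j}(\varphi_j,t_j)\Big]\Big|\le2\tau\,\mathbb E\Big[\Psi\sum_{j\in O}|A_j\Delta_j|\Big]\le C\tau\sqrt L\,m.\tag{9}$$
The last inequality uses Cauchy–Schwarz, (6), (7) and (8). Where the third bound of (6) fails, we use $\sum_j\Delta_j^2\le d$.

**Step 3: clipping.** For $j\in O$, put $H_j=\mathbb E_{b\sim\tilde\mu_j}\big(\sqrt{\varphi_j(b)}-\sqrt F\big)^2$. Since $F$ is the average of $\varphi_j(z_j)$ and $\varphi_j(z'_j)$, its square root lies between theirs. Therefore
$$\Pi_jH_j\le2\,\Pi_j\Big(\sqrt{\varphi_j(z_j)}-\sqrt{\varphi_j(z'_j)}\Big)^2\le4\,\Pi_j(A_j^2/F).$$
Using again that $\Psi$ varies by a factor of at most $e^\tau$ with the pair, and then (8) and (7), we get
$$\mathbb E\Big[\Psi\sum_{j\in O}H_j\Big]\le4e^{2\tau}\,\mathbb E\Big[\Psi\sum_{j\in O}A_j^2/F\Big]\le CLm.$$
Every $s\ge0$ satisfies $(\min(s,2)-1)^2+(s-2)_+\le6(\sqrt s-1)^2$. Taking $s=\varphi_j(b)/F$ gives
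$$\mathbb E[\Psi F\|v\|_B^2]\le CLm,\qquad\mathbb E\Big[\Psi\sum_{j\in O}\mathbb E_{\tilde\mu_j}(\varphi_j-2F)_+\Big]\le CLm.\tag{10}$$
Now $\varphi_j=F(v_j+1)+(\varphi_j-2F)_+$. The covariance of the last term with $t_j$ is at most $\tau\,\mathbb E_{\tilde\mu_j}(\varphi_j-2F)_+$ in absolute value. Combining (7), (9) and (10), and using $\tau L=\kappa_0\theta$, we find
$$-\mathbb E[\Psi F\langle v,t\rangle_B]\ge\kappa\theta m-C\tau Lm\ge\kappa\theta m.$$

**Step 4: progress.** Let $X=\|t\|_B^2-\|t+\tau v\|_B^2=-2\tau\langle v,t\rangle_B-\tau^2\|v\|_B^2$. Then
$$\mathbb E[\Psi FX]\ge\kappa\tau\theta m-C\tau^2Lm\ge\kappa\sigma m.$$
By (7), there is an absolute constant $\kappa'>0$ with $\mathbb E[\Psi F(X-\kappa'\sigma)]\ge\kappa\sigma m$. Since $\Psi F\le2$ and $X\le1/\sigma$, it follows that $\mathbb P(X>\kappa'\sigma)\ge\kappa\sigma^2m\ge\delta^{11}$. ∎

## D Analysis of the localization procedure

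*Proof of Theorem 4.* Alongside the iterates we maintain an exceptional family $B$, initially empty. Write $u=w-\hat w$ and $V=\|u\|_B^2$. Initially $V=\operatorname{Var}_\mu(w)\le9$. We follow only runs in which each update decreases $V$.

**Regularization.** Let $\nu=\sigma\tau^2/4$, and let $\bar u_j$ and $V_j$ be the mean and variance of $u_j$ under $\tilde\mu_j$. At each iterate, repeat the following while $V\ge\delta^4$ and some $b\notin B_j$ has $(u_j(b)-\bar u_j)^2>\nu V$.

- If $V_j\ge\nu V/2$, set $B_j=[q]$. This adds mass at most $1$ and lowers $V$ by at least $\nu V/2$.
- Otherwise add $b$ to $B_j$. With $s=\tilde\mu_j(b)$, the new variance is at most $(V_j-s\nu V)/(1-s)$. So this adds mass at most $s$ and lowers $V$ by at least $s\nu V/2$. If now $\mu_j(B_j)>\frac12$, complete $B_j$ to $[q]$.

Apart from the completions, each operation adds mass at most $2/\nu$ times the relative decrease of $V$. Completions at most double the total mass and do not increase $V$. Over the whole run, the relative decreases sum to at most $1+\log(9/\delta^4)\le5L$. Hence $|B|\le20L/\nu=\Lambda$ throughout.

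**Stopping.** If $V<\delta^4$, take $\lambda=\delta^2$. Then (1) holds. So does (2), since $|S(w/\lambda)-1_{w>0}|\le e^{-1/\delta}$ wherever $|w|>\delta$.

Otherwise, let $\lambda$ be the power of two with $\sigma V\le\lambda^2<4\sigma V$. It lies in $[\delta^3,1]$, and (1) holds. Suppose that
$$\mathbb E[fS'(w/\lambda)]\le\tfrac\theta8\mathbb E[fS(w/\lambda)]+\delta.\tag{11}$$
Since $|S(s)-1_{s>0}|\le2S'(s)$, the left side $e$ of (2) satisfies $e\le\frac\theta4(\mathbb E[f1_{w>0}]+e)+2\delta$. This implies (2). In either of these two cases, call the iterate *final*.

**An ideal update.** If the iterate is not final, then (11) fails. There are at most $\delta^{-8}$ levels, so for some $\alpha$ the function $f_\alpha=f1_{\hat w=\alpha}$ satisfies
$$\mathbb E[f_\alpha S'(t)]>\tfrac\theta8\mathbb E[f_\alpha S(t)]+\delta^9,\qquad\text{where }t=(\alpha+u)/\lambda.$$
Since $S'\le S\le1$, the function $\tilde f=f_\alpha+\delta^{10}$ meets the hypotheses of Lemma 3. So does $t$, whose increments outside $B$ are at most $2\sqrt{\nu V}/\lambda\le\tau$. With probability at least $\delta^{11}$ over $(z,z',I)$, the subcube direction $v$ of $\tilde f$ therefore lowers $\|t\|_B^2$ by $\kappa\sigma$.

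The set $O$ of Lemma 3 is $I\setminus J^*$, where $J^*=\{j:z_j\in B_j\text{ or }z'_j\in B_j\}$. The size of $J^*$ is a sum of independent indicators with total mean at most $2\Lambda$. It exceeds $5\Lambda$ with probability at most $e^{-\Lambda}\le\delta^{15}$.

**Estimation.** Suppose that Localize draws this $\alpha$ and this $\lambda$. By Markov's inequality, with probability at least $\frac12$, the function $P$ is within squared distance $\frac12\delta^{6\Lambda}$ of the part of $\tilde f$ of degree at most $D$. Assume that it is.

For fixed $O$, the map $\chi\mapsto\mathbb E_Q[\chi]$ sends basis functions to orthogonal functions of $(z,z')$. If $\chi$ involves the set of coordinates $U$, its image has squared norm $2^{-|U\cap O|}$. For $O=I\setminus J$, the average of this quantity over $I$ is $(1-\sigma/2)^{|U\setminus J|}$. So for each fixed $J$ of size at most $5\Lambda+1$,
$$\mathbb E_{z,z',I}\big(\mathbb E_Q[\tilde f-P]\big)^2\le\tfrac12\delta^{6\Lambda}+4(1-\sigma/2)^{D-5\Lambda-1}\le\delta^{6\Lambda}.$$
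Replacing $x_j$ by an independent $b\sim\mu_j$ amounts to adding $j$ to $J$. Since $\mu_j(b)\ge\delta$, the squared errors in $\varphi_j(b)$, summed over $b$, have expectation at most $\delta^{6\Lambda-1}$.

Apply Markov's inequality and a union bound over $j$ and over all $J$ of size at most $5\Lambda$. Except with probability $\delta^{15}$, every $\varphi_j(b)$, and hence $F$, is estimated within $\delta^{13}$ for all these $J$ simultaneously.

Suppose also that $J=J^*$ is drawn. Because $F\ge\delta^{10}$ and $\lambda\tau\ge\delta^3$, the rounded update equals $-\lambda\tau v'$ for some $v'$ whose entries are within $\delta^2$ of those of $v$. Then $\|v'-v\|_B\le\delta$, which changes $\|t+\tau v\|_B^2$ by at most $3\delta/\sqrt\sigma$. This is at most half the decrease. As $\|t\|_B^2\le1/\sigma$, the update multiplies $V$ by at most $1-\kappa\sigma^2$.

**Conclusion.** From any iterate that is not final, all the required draws occur with conditional probability at least $\exp(-O(\Lambda L))$. A final iterate is reached after at most $KL/\sigma^2$ such updates, and Localize stops there with probability $\Omega(\sigma^2/L)$. Since $\Lambda L^2/\sigma^2=O(L^8/\theta^8)$, the theorem follows. ∎

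## E Low-degree approximation

*Proof of Lemma 5.* Let $W=2\delta^{-5}$. On $[-W/2,W/2]$, the function $S$ is within $e^{-W/2}$ of $1_{[0,W]}*S'$. The Fourier transform of $S'$ is $\pi\omega/\sinh(\pi\omega)$, which is at most $2e^{-|\omega|}$. Thus, on this interval and up to an error $e^{-W/2}+We^{-\Omega}$, the function $S(s)$ is an integral of $e^{\mathrm i\omega s}$ over $|\omega|\le\Omega$ against a measure of total variation at most $W$.

The function in the lemma is a sum of $2^k$ products $\prod_iS(\pm t^i)$ with coefficients in $[0,1]$. Take $\Omega=CkL$. Up to a uniform error $\frac12\delta^{8k+2}$, it is then an integral of functions $e^{\mathrm it}$, with $t=\sum_i\omega_it^i$ and $|\omega_i|\le\Omega$, against a measure of total variation at most $(2W)^k$.

Each $e^{\mathrm it}=\prod_je^{\mathrm it_j(x_j)}$ is a product of functions of norm one. Its squared norm above degree $D'$ is therefore the probability that a sum of independent indicators exceeds $D'$. The $j$th indicator has mean
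$$1-|\mathbb E e^{\mathrm it_j}|^2=\mathbb E_{b,b'\sim\mu_j}\big[1-\cos(t_j(b)-t_j(b'))\big].$$
If $b$ or $b'$ lies in some $B^i_j$, bound the integrand by $2$. Otherwise bound it by $\frac12k\Omega^2\sum_i(t^i_j(b)-t^i_j(b'))^2$. The means then sum to at most $\Gamma=4k\Lambda+k^2\Omega^2/\sigma$, and the probability in question is at most $e^{2\Gamma-D'}$.

It thus suffices to take $D'=\lceil2\Gamma+CkL\rceil$. Since $k\le1/\theta$, this is $O(L^4/\theta^6)$. ∎

## F Proof of the learning guarantee

*Proof of Lemma 7.* For $a\in[n]$, the rule $\pi^a$ is determined by the signs of the tests $-r$ and $h_b-h_a$ of $g$, for $b\ne a$. Each of these tests is positive only where $g\ne a$. The rule $\pi^\bot$ is determined by the signs of all the tests. In either case, repeating tests if necessary, we can write
$$\pi^a=\Phi(1_{w^1>0},\dots,1_{w^k>0}),\qquad\mathbb E_{\mathcal D}[G_a1_{w^i>0}]\le m_a,$$
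where $\Phi$ maps $\{0,1\}^k$ to probability vectors.

With probability at least $\exp(-k\,O(L/\theta)^8)$, the $i$th run of Localize satisfies Theorem 4 for $w^i$, for every $i$. So some repetition succeeds with probability at least $1-\delta/2$. Consider that repetition, extend $\Phi$ multilinearly, and put
$$\tilde\pi=\Phi\big(S(w^1/\lambda_1),\dots,S(w^k/\lambda_k)\big).$$
The loss of $\Phi$ is $1$-Lipschitz in each argument. Multiplying (2) by $M$ and summing over $i$ gives
$$\mathbb E_{\mathcal D}\big[G_a\big(\ell_{c'}(\tilde\pi,y)-\ell_{c'}(\pi^a,y)\big)\big]\le k\theta m_a+k(2n^2/\rho+3M)\delta,\tag{12}$$
and $k\theta=p/4$.

On the cell where $\hat w^i=\alpha_i$ for all $i$, the function $w^i/\lambda_i$ equals $t^i=(\alpha_i+w^i-\hat w^i)/\lambda_i$. By (1), Lemma 5 applies to these $t^i$ and to each component of $\Phi$. The resulting low-degree parts have coefficients in $[-1,1]$ by Parseval's identity. Using them on their respective cells gives a feasible $P$ with
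$$\mathbb E_{\mathcal D}\|P-\tilde\pi\|_1\le M(n+1)\,\delta^{-8k}\,\delta^{8k+2}\le\delta.$$
The loss in (5) is $2$-Lipschitz in the $\ell_1$ norm and equals $\ell_{c'}$ on probability vectors. Hence the minimum of (5) is at most $\mathbb E_{\mathcal D}[G_a\ell_{c'}(\tilde\pi,y)]+2\delta$.

Conversely, the loss in (5) dominates the loss of the candidate rule $\pi$ derived from $P$. Indeed, with $s=\sum_b|P_b|$, it is at least $s\,\ell_{c'}(\pi,y)+(1-s)_+\ge\ell_{c'}(\pi,y)$.

There are at most $\delta^{-8k}(dq)^{D'}$ features, each bounded by $\delta^{-D'}$. By Hoeffding's inequality and a grid on the coefficients, $\exp(O(L/\theta)^9)$ examples estimate all objectives and validation losses within $\delta$, with probability at least $1-\delta/2$. The selected rule then has weighted loss at most $6\delta$ above that of $\tilde\pi$. Together with (12) and the choice of $\delta$, this proves (4). ∎

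*Proof of Theorem 1.* Choose a pair within $\epsilon/8$ of the infimum, and let $g$ be given by Lemma 2. With probability at least $1-T(n+1)\delta\ge0.99$, Lemma 7 applies in every round and to every action. Summing Theorem 6 over the rounds gives
$$\frac12\sum_{t<T}\big(R_c(G_t)-R_{c+p}(g)\big)\le R_{c'}(G_0)+\frac{T\epsilon}{16}\le\frac12+\frac{T\epsilon}{16}.$$
Thus some iterate has $R_c(G_t)\le R_{c+p}(g)+3\epsilon/16$.

A uniform seed turns $G_t$ into a deterministic rule whose risk lies in $[0,1]$ and has mean $R_c(G_t)$. By Markov's inequality, this risk is at most $R_c(G_t)+\epsilon/4$ with probability at least $\epsilon/5$. So one of the $O(1/\epsilon)$ seeds succeeds with probability $0.99$. With probability $0.99$, the final validation loses at most a further $\epsilon/4$. The total excess is at most
$$\Big(\frac18+\frac18+\frac3{16}+\frac14+\frac14\Big)\epsilon<\epsilon.$$

Finally, $D=O(L^6/\theta^6)$. All sample sizes, linear programs and numbers of repetitions are therefore at most $\exp(O(L/\theta)^9)$, and each iterate is evaluated by the recursion (3). Substituting the values of $L$ and $\theta$ gives the stated bound. ∎
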